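\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Bigabs}[1]{\Bigl\lvert#1\Bigr\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\SO}{\mathrm{SO(3)}}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for a global observer of attitude and gyro biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Attitude estimation; gyro bias; nonlinear observer; uniform stability; convergence rate.
\end{keyword}

\begin{abstract}
We revisit the observer of Martin and Sarras, which estimates the attitude of a rigid body and a constant gyro bias by measuring two independent vectors fixed in inertial axes. For all positive gains and bounded angular velocity, its error system is known to be uniformly globally asymptotically stable and locally exponentially stable. We obtain both properties from the energy balance and one integration by parts, with no strict Lyapunov function and no linearization. The proof gives an explicit exponential rate on every ball of initial errors. We also show that exponential stability is not global.
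\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The orientation of a satellite or an aerial robot is commonly obtained by merging the readings of a rate gyro with those of vector sensors, such as a magnetometer and an accelerometer. The gyro is biased, and its bias has to be estimated as well. The observer of \cite{MS2017} does this with nine states and four gains. Their main theorem states that, for positive gains and bounded angular velocity, the error system is uniformly globally asymptotically stable and locally exponentially stable.

The difficulty is a familiar one. The error has a natural energy which never increases, but the dissipation involves only the errors on the measured vectors, and not the error on the bias. As the system is time-varying, LaSalle's principle does not apply. For this observer and its close relatives, three kinds of arguments have been used: i) Barbalat's lemma; ii) uniform observability; iii) strict Lyapunov functions.

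The first kind is quick, but gives convergence with neither uniformity nor a rate, see \cite{MS2016} and \cite[Remark~2]{MS2017}.

The second kind is used by \cite{BSO2012} to prove the global exponential stability of a similar observer. It rests on the theory of linear time-varying systems, whereas the error system considered here is nonlinear.

The third kind provides the only proof of the full theorem that we know of, the original one. Two terms are added to the energy, one of them quartic; the derivative of the sum is estimated by repeated use of Young's inequality; three parameters are then adjusted to make eight coefficients positive. Exponential stability is treated separately, by linearization. Later strict Lyapunov functions concern different observers: \cite{MS2017GSI} use dynamic scaling, and \cite{CL2018}, whose error system is linear, add a small cross term to the energy.

In this paper we prove the full theorem with the energy alone. The idea is to average the error over a short time window. On the one hand, the average is comparable to the initial error, which has had no time to change much. On the other hand, it is controlled by the vector errors, since the bias error is essentially their derivative. A fixed fraction of the energy is therefore dissipated in every window. The argument invokes no stability theorem, leaves no parameter to adjust, and yields an explicit exponential rate on each ball of initial errors.

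The ingredients are classical. Deducing uniform stability from the decrease of an energy over time windows is standard in adaptive control, see \cite{MN1977}, \cite{Anderson1977} and \cite[Theorem~8.5]{Khalil2002}. So is viewing a nonlinear term as a bounded coefficient along each trajectory, see \cite{LP2002}. Removing a derivative by integrating against a weight that vanishes at both ends is the modulating function method of \cite{Shinbrot1957}. Our contribution is to combine them into a direct proof, a few lines long, of the observability inequality needed for this observer.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:observer} recalls the observer and contains the proof. Section~\ref{sec:large}, which the proof does not need, shows that the rate must deteriorate for large initial errors.

\section{The design model}\label{sec:model}

The setting is that of \cite{MS2017}. The attitude $R\in\SO$ and the angular velocity $\omega$ in body axes satisfy
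\begin{equation}\label{eq:R}
\dot R=R\omega_\times,
\end{equation}
where $\omega_\times v:=\omega\times v$. Two constant and linearly independent vectors $\alpha_i,\beta_i\in\mathbb R^3$ are given in inertial axes. The sensors deliver
\[
\alpha:=R^T\alpha_i,\qquad \beta:=R^T\beta_i,\qquad \omega_m:=\omega+b,
\]
where the bias $b$ is an unknown constant.

No smoothness of $\omega$ is needed: it is enough that it be measurable and bounded, differential equations being understood almost everywhere. We write $\abs{\cdot}$ for the Euclidean norm and $\norm{\cdot}$ for the induced matrix norm.

\section{The observer}\label{sec:observer}

The observer of \cite{MS2017}, with constant gains $k_\alpha,k_\beta,l_\alpha,l_\beta>0$, is
\begin{align*}
\dot{\hat\alpha}&=\hat\alpha\times(\omega_m-\hat b)-k_\alpha(\hat\alpha-\alpha)\\
\dot{\hat\beta}&=\hat\beta\times(\omega_m-\hat b)-k_\beta(\hat\beta-\beta)\\
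\dot{\hat b}&=l_\alpha\hat\alpha\times\alpha+l_\beta\hat\beta\times\beta.
\end{align*}
Following these authors, we express the errors in inertial axes: $E_\alpha:=R(\hat\alpha-\alpha)$, $E_\beta:=R(\hat\beta-\beta)$, $E_b:=R(\hat b-b)$, and we set $\Omega:=R\omega$. By~\eqref{eq:R}, $\frac{d}{dt}(Rv)=R(\dot v+\omega\times v)$ for any $v(t)$. Since rotations preserve cross products, the error system is
\begin{align}
\dot E_\alpha&=E_b\times(\alpha_i+E_\alpha)-k_\alpha E_\alpha\label{eq:Ea}\\
\dot E_\beta&=E_b\times(\beta_i+E_\beta)-k_\beta E_\beta\\
\dot E_b&=\Omega\times E_b+l_\alpha E_\alpha\times\alpha_i+l_\beta E_\beta\times\beta_i.\label{eq:Eb}
\end{align}

We gather the errors into $z:=(x,y)$, and define a constant $6\times3$ matrix $B$, by
\[
x:=\begin{pmatrix}\sqrt{l_\alpha}\,E_\alpha\\ \sqrt{l_\beta}\,E_\beta\end{pmatrix},\quad
y:=E_b,\quad
Bv:=\begin{pmatrix}\sqrt{l_\alpha}\,v\times\alpha_i\\ \sqrt{l_\beta}\,v\times\beta_i\end{pmatrix}.
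\]
Then $B^Tx=l_\alpha\alpha_i\times E_\alpha+l_\beta\beta_i\times E_\beta$, and \eqref{eq:Ea}--\eqref{eq:Eb} becomes
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=By+y\times x-Kx\\
\dot y&=-B^Tx+\Omega\times y,
\end{aligned}
\end{equation}
where $K:=\operatorname{diag}(k_\alpha I_3,k_\beta I_3)$, and $y\times x$ is taken on each of the two blocks of~$x$.

Only the zero vector is parallel to both $\alpha_i$ and $\beta_i$, so $B$ is injective. Hence the two constants
\[
\mu:=\min_{\abs v=1}\abs{Bv},\qquad k:=\min(k_\alpha,k_\beta)
\]
are positive. The following statement is Theorem~1 of \cite{MS2017}, supplemented with a rate.

\begin{thm}\label{th:main}
Let $\alpha_i,\beta_i$ be independent, the four gains positive, and $\abs\omega\le c_\omega$ for some constant~$c_\omega$. The origin of \eqref{eq:Ea}--\eqref{eq:Eb} is then uniformly globally asymptotically stable and locally exponentially stable. More precisely, if $\abs{z(t_0)}\le r$, then
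\begin{equation}\label{eq:decay}
\abs{z(t)}\le2e^{-\lambda(t-t_0)}\abs{z(t_0)}\qquad\text{for all }t\ge t_0,
\end{equation}
where
\[
\lambda=\lambda(r):=k\Bigl(\frac{\mu}{16c}\Bigr)^2,\quad c:=r+c_\omega+\norm K+\norm B.
\]
\end{thm}

\begin{pf}
In the derivative of $\abs z^2$ along~\eqref{eq:sys}, the terms in $B$ cancel and the cross products do not contribute:
\begin{equation}\label{eq:energy}
\frac{d}{dt}\abs z^2=-2\inner{x}{Kx}\le-2k\abs x^2.
\end{equation}
Thus $\abs z$ is nonincreasing, the solution exists for all $t\ge t_0$, and $\abs y\le r$. We then read from~\eqref{eq:sys} that
\begin{equation}\label{eq:bounds}
\abs{\dot z}\le c\abs z,\qquad \abs{By-\dot x}\le c\abs x.
\end{equation}

Take any window of length $h:=1/c$ in $[t_0,\infty)$, and shift time to call it $[0,h]$; all integrals are over this window. We average $z$ against the tent function $w(t):=\min(t,h-t)$, which vanishes at both ends and satisfies $\abs{\dot w}=1$ and $0\le\mu w\le cw\le\frac12$.

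The first bound in~\eqref{eq:bounds} gives $\abs{z(t)-z(0)}\le ct\abs{z(0)}$, hence
\begin{equation}\label{eq:lower}
\Bigabs{\int wz}\ge\abs{z(0)}\int w(t)(1-ct)\,dt=\frac{h^2}{8}\abs{z(0)}.
\end{equation}
The second bound and an integration by parts give
\[
\mu\Bigabs{\int wy}\le\Bigabs{\int wBy}
=\Bigabs{\int w(By-\dot x)-\int\dot wx}\le\frac32\int\abs x.
\]
Adding $\mu\abs{\int wx}\le\frac12\int\abs x$, we get $\mu\abs{\int wz}\le2\int\abs x$. With~\eqref{eq:lower} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:obs}
\frac{\mu h^2}{16}\abs{z(0)}\le\int\abs x\le\Bigl(h\int\abs x^2\Bigr)^{1/2},
\end{equation}
that is, $k\int\abs x^2\ge\lambda h\abs{z(0)}^2$. Integrating~\eqref{eq:energy}, we find
\[
\abs{z(h)}^2\le(1-2\lambda h)\abs{z(0)}^2\le e^{-2\lambda h}\abs{z(0)}^2.
\]

So the nonincreasing function $\abs z$ is multiplied by at most $e^{-\lambda h}$ over every window. Since $e^{\lambda h}\le e^{1/256}<2$, this proves~\eqref{eq:decay}. Taking $r=1$ gives local exponential stability. Taking $r=\abs{z(t_0)}$ bounds $\abs{z(t)}$ by $2re^{-\lambda(r)(t-t_0)}$, a class $\mathcal{KL}$ function of $(r,t-t_0)$ that does not depend on~$t_0$; this is uniform global asymptotic stability.\qed
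\end{pf}

\begin{rem}
The energy $\frac12\abs z^2$ is the function $V_1$ of \cite{MS2017}, and \eqref{eq:energy} is the only step shared with their proof. The observability inequality~\eqref{eq:obs} replaces all the rest. Their longer computation does have a by-product that ours lacks, namely a strict Lyapunov function in closed form.
\end{rem}

\begin{rem}
Dispensing with linearization also avoids a delicate point. The original proof infers the asymptotic stability of the linearized system from that of the nonlinear one, an implication which fails in general, as $\dot\xi=-\xi^3$ shows. The conclusion is nevertheless correct, by~\eqref{eq:decay}, or by the quadratic bounds that the original Lyapunov function and its derivative satisfy near the origin.
\end{rem}

\begin{rem}
The proof uses only \eqref{eq:energy}, \eqref{eq:bounds} and the injectivity of~$B$. It therefore covers any finite number of constant inertial vectors, not all collinear, by adding blocks to $x$, $B$ and~$K$.

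It also covers the bias observer of \cite{BSO2012}, in the form given in \cite[Remark~3]{MS2017}. There $\hat\alpha\times\hat b$ and $\hat\beta\times\hat b$ are replaced by $\alpha\times\hat b$ and $\beta\times\hat b$, so the term $y\times x$ in~\eqref{eq:sys} becomes $-(Rb)\times x$. One may then put $\abs b$ in place of $r$ in the definition of~$c$, and \eqref{eq:decay} recovers the known global exponential stability of that observer.
\end{rem}

The rate carries over to the attitude estimate $\tilde R$ of \cite{MS2017}, which can be written
\begin{align*}
\tilde R^T&:=F(\hat\alpha,\hat\beta)F(\alpha_i,\beta_i)^{-1}\\
F(u,v)&:=\begin{pmatrix}u&\ u\times v&\ u\times(u\times v)\end{pmatrix}.
\end{align*}
The matrix $F(\alpha_i,\beta_i)$ is invertible because its columns are nonzero and orthogonal.

\begin{cor}
In the setting of Theorem~\ref{th:main}, there is for each $r>0$ a constant $C_r$ such that $\abs{z(t_0)}\le r$ implies
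\[
\norm{\tilde R(t)-R(t)}\le C_re^{-\lambda(r)(t-t_0)}\abs{z(t_0)},\qquad t\ge t_0.
\]
\end{cor}

\begin{pf}
As $RF(u,v)=F(Ru,Rv)$,
\[
R(\tilde R-R)^T=F(\alpha_i+E_\alpha,\beta_i+E_\beta)F(\alpha_i,\beta_i)^{-1}-I_3.
\]
The left-hand side has norm $\norm{\tilde R-R}$. The right-hand side is a fixed polynomial in $x$ vanishing at $x=0$, so its norm is at most a constant times $\abs x$ on the ball $\abs x\le r$. The claim follows from~\eqref{eq:decay}.\qed
\end{pf}

\section{Large initial errors}\label{sec:large}

The rate $\lambda(r)$ is of order $r^{-2}$ for large~$r$. We now check that, for a fixed constant in front of the exponential, this order cannot be improved. The reason is that the vector errors, and with them the dissipation, stay bounded however large the bias error is. A similar lack of global exponential stability in model reference adaptive control is discussed by \cite{JALG2018}.

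\begin{prop}
In the setting of Theorem~\ref{th:main}, let $r,\nu>0$ and $M\ge1$ be such that every solution with $\abs{z(t_0)}\le r$ satisfies $\abs{z(t)}\le Me^{-\nu(t-t_0)}\abs{z(t_0)}$ for $t\ge t_0$. Then
\[
\nu\le\frac{4\kappa\ln(2M)}{3r^2},\qquad
\kappa:=8\bigl(k_\alpha l_\alpha\abs{\alpha_i}^2+k_\beta l_\beta\abs{\beta_i}^2\bigr).
\]
In particular, the origin of \eqref{eq:Ea}--\eqref{eq:Eb} is not globally exponentially stable.
\end{prop}

\begin{pf}
Start from $x(t_0)=0$ and $\abs{y(t_0)}=r$. By~\eqref{eq:Ea}, the vector $a:=\alpha_i+E_\alpha$ satisfies
\[
\frac{d}{dt}\abs a^2=-2k_\alpha\inner{a}{a-\alpha_i}\le-k_\alpha\bigl(\abs a^2-\abs{\alpha_i}^2\bigr).
\]
Since $a(t_0)=\alpha_i$, we have $\abs a\le\abs{\alpha_i}$ for $t\ge t_0$, hence $\abs{E_\alpha}\le2\abs{\alpha_i}$. Likewise $\abs{E_\beta}\le2\abs{\beta_i}$. The equality in~\eqref{eq:energy} then gives $\abs{z(t)}^2\ge r^2-\kappa(t-t_0)$. At $t-t_0=3r^2/(4\kappa)$ we obtain
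\[
\frac r2\le\abs{z(t)}\le Mre^{-3\nu r^2/(4\kappa)},
\]
which is the stated bound. No pair $(M,\nu)$ satisfies it for all~$r$.\qed
\end{pf}

\section{Conclusion}

For two independent inertial vectors, positive gains and bounded angular velocity, the energy of the error suffices to prove that the observer of \cite{MS2017} is uniformly globally asymptotically stable and locally exponentially stable. A single weighted average gives both properties. It also gives an explicit rate on each ball of initial errors, whose order for large radii is the best possible for a fixed constant in front of the exponential.

\end{document}
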